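# Ranking Separates Hard Dot-Product Attention from Additive and Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are often analyzed through average-hard attention, in which a head averages over the positions of highest score. The programming language RASP builds on this model and allows a position to select every token that is at least as large as its own. It has been open whether a fixed number of hard dot-product heads of fixed dimension can implement this selection. We show that in causal transformers they cannot. Our task is to output the rank of the last of $n$ independent uniform tokens. One hard additive head with four hidden neurons solves it exactly. With hard dot-product heads, every fixed architecture has error $n^{\Omega(1)}$ with probability close to one, even with arbitrary positional encodings and polynomially growing width and precision. For heads of dimension two or three, we determine the number of heads needed for exact ranking up to a constant factor. We extend the separation to binary inputs. Finally, three softmax heads of constant dimension achieve error $O(\log^2 n)$. Thus hard dot-product attention cannot simulate softmax attention at fixed size either.

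## 1 Introduction

An attention head scores pairs of positions and converts the scores into weights. The score may come from a small neural network, as in additive attention [2], or from a dot product, as in transformers [19]. In theoretical work the softmax weights are often replaced by a uniform average over the highest scores [13, 14]. This is called average-hard attention.

RASP [20] is a widely used language for describing such computations. One of its basic programs,

`selector_width(select(tokens, tokens, >=))`,

computes ranks, which are the main step in RASP's sorting routine. However, RASP selectors are arbitrary predicates and need not be dot products [17]. The Tracr compiler [11] implements them with one-hot vectors, whose dimension grows with the number of possible values. The fixed-size simulation of S-RASP [18] allows only equality tests between integers stored at different positions, and explicitly excludes order tests. This leaves a basic question: can depth, additional heads, or better encodings implement the order selector with hard dot-product attention of fixed size?

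We answer this question for causal transformers. Informally, our results are as follows.

1. One hard additive head computes ranks exactly (Proposition 3). Any fixed number of hard dot-product heads of fixed dimension, in any arrangement of layers, has error $n^{\Omega(1)}$ on independent uniform tokens. Such a model also has vanishing advantage in guessing the parity of the rank (Theorem 5 and Corollary 6).
2. With heads of dimension two or three and polylogarithmic size, exact ranking takes $\Theta(\log n/\log\log n)$ heads (Corollary 6 and Proposition 7).
3. At logarithmic precision, the order selector cannot be implemented at fixed size even over a binary input alphabet (Theorem 8).
4. Three softmax heads of constant dimension estimate the rank within $O(\log^2 n)$ (Theorem 9). Hence no fixed-size hard dot-product decoder approximates this softmax decoder.

### 1.1 Limitations of the setting

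Our lower bounds concern one causal forward pass. They do not cover bidirectional encoders or chain of thought. The main theorem uses tokens from $\{1,\dots,n\}$, and the binary version has an integer output, so we do not separate classes of languages over a fixed alphabet.

For fixed head dimension $r\ge4$ and polylogarithmic size, the number of heads needed lies between $\Omega(\log\log n)$ and $O(\log n/\log\log n)$. We do not close this gap. The softmax construction uses positional encodings that depend on $n$, a freedom that the lower bounds also allow.

### 1.2 Relevant work

Brody, Alon and Yahav [5] compare additive and dot-product scores by the selections that one head can make. That comparison leaves open whether a deeper network can produce the same output by other means. Lower bounds for one attention layer appear in [1, 15, 16].

Chen, Peng and Wu [6] prove unconditional lower bounds for multi-layer decoders. Their argument limits the number of bits that a token receives in each layer. It therefore applies equally to all score functions and does not separate them. The same holds for the circuit simulations of hard attention in [10, 13]. Yang, Strobl, Chiang and Angluin [21] show that temperature-scaled softmax approximates average-hard attention without increasing the architecture. We show that the converse fails for decoders.

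The four-neuron score that we use is due to Fountoulakis, Levi, Yang, Baranwal and Jagannath [7], who also observed that it is maximized at the attending node itself. Our division of the input into epochs follows the chronogram method of Fredman and Saks [8]. Their cell-probe bounds do not apply directly, because one head can sum arbitrarily many tokens. We handle these sums using the bounded length of chains of affine subspaces, which is the standard reason that point–hyperplane incidences in fixed dimension cannot encode long orders.

For exact arithmetic we count sign patterns as in [4, 9]. Our constructions also use the start-token counting trick of [11], equality lookup by keys on a parabola [3], and Gaussian quasi-interpolation [12].

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. The input is a start symbol $x_0$ followed by $x_1,\dots,x_n\in[n]$. The *rank* of the last token is
$$\rho=|\{s:1\le s<n,\ x_s\ge x_n\}|.$$
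Unless stated otherwise, the tokens are independent and uniform. We write $\operatorname{aff}$ for affine hull, with $\operatorname{aff}\emptyset=\emptyset$ of dimension $-1$.

A causal head at position $t$ assigns a score to each $s\le t$ and returns a weighted average of value vectors. A *softmax* head has weights proportional to the exponentials of the scores. An *average-hard* head has uniform weights on the maximizers. We prove lower bounds in the following more permissive model.

**Definition 1 (Hard decoder).** A hard decoder has $H$ heads, head dimension $r$ and value dimension $d$. For $h=1,\dots,H$, position $t$ computes a query $q_t^h\in\mathbb R^r$, a key $k_t^h\in\mathbb R^r$ and a value $v_t^h\in\mathbb R^d$ as functions of $(n,t,x_t,o_t^1,\dots,o_t^{h-1})$. It then receives
$$o_t^h=\sum_{s\in A_t^h}v_s^h,\qquad A_t^h=\operatorname*{arg\,max}_{0\le s<t}\ \langle q_t^h,k_s^h\rangle ,$$
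with $o_0^h=0$. The output is $y=g(x_n,o_n^1,\dots,o_n^H)\in\mathbb R$. We let $\hat y$ be the nearest element of $\{0,\dots,n\}$, with ties rounded up.

Every causal average-hard dot-product transformer has this form, where $H$ is its total number of heads across all layers. To see this, append the constant $1$ and the key to each value. The sum then reveals the number of maximizers and their common score. A position can compare that score with its own and form the usual average. Feed-forward layers, residual connections, normalization, and absolute or rotary positional encodings are all part of the position-wise maps.

Some restriction on these maps is necessary, since one real number can encode the whole input.

**Definition 2 (Size).** A hard decoder has size $b$ if $b\ge\max\{H,r,d,\log_2n\}$ is an integer and at least one of the following holds.

- *Finite precision.* All coordinates of keys and values lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$.
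- *Exact arithmetic.* For each $x\in[n]$ and each $h$, the sets $\{(o,u):\langle q_n^h(x,o),u\rangle\ge0\}$ and $\{(o,\theta):g(x,o)\ge\theta\}$ are Boolean combinations of at most $2^b$ polynomial inequalities of degree at most $2^b$.

The first condition allows arbitrary feed-forward maps. The second restricts only the last position. It holds with $b=O(S)$ if that position uses $S$ arithmetic operations and comparisons with arbitrary real constants, because the computation tree has $2^{O(S)}$ tests of degree $2^{O(S)}$. This covers ReLU networks with real weights. For a fixed architecture with ReLU and layer normalization, the Tarski–Seidenberg theorem bounds the number and degree of the inequalities independently of the weights and embeddings. Such a decoder has size $O(\log n)$.

## 3 The order selector and the limits of hard dot-product attention

In Section 3.1 we implement the order selector with an additive score. Section 3.2 contains the lower bound for dot products, and Section 3.3 treats binary inputs.

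### 3.1 Additive scores

Consider the score of [7] with ReLU activation,
$$\Psi(u,v)=\mathrm{ReLU}(u+v)+\mathrm{ReLU}(-u-v)-\mathrm{ReLU}(u-v)-\mathrm{ReLU}(v-u).$$
For $u,v\ge0$ it equals $2\min\{u,v\}$. As a function of $v$, it is therefore maximal exactly on $\{v\ge u\}$.

**Proposition 3.** *One causal average-hard head with score $\Psi$ and scalar values determines $\rho$ on every input.*

To prove this, embed the start symbol as the number $n$. Give it value $1$ and give all other tokens value $0$. At position $n$, the maximizers are position $0$, position $n$, and the $\rho$ positions counted by the rank. The head returns $1/(\rho+2)$.

### 3.2 Dot-product scores

Fix a head and drop its superscript. Let $W\ne\emptyset$ and $E$ be disjoint sets of positions before $t$. We say that the head at $t$ *enters $E$ from $W$* if
$$\operatorname{aff}\{k_s:s\in A_t\cap(W\cup E)\}\ne\operatorname{aff}\{k_s:s\in A_t\cap W\}.$$
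Along an increasing sequence of sets this can happen at most $r+1$ times, since each occurrence increases a dimension.

A head may attend to many positions of $E$ without entering it. In that case, however, their contribution can be read from a table whose size depends only on $|W|$, $r$ and $d$. Let $Q=\operatorname{conv}\{k_s:s\in W\}$. For each nonempty face $F$ of $Q$, including $Q$ itself, choose a set $J_F\subseteq W$ whose keys form an affine basis of $\operatorname{aff}F$. Define
$$\Sigma_F=\sum_{s\in E:\ k_s\in\operatorname{aff}F}v_s .$$

**Lemma 4.** *Let $A'$ be the set of maximizers of $\langle q_t,k_s\rangle$ over $s<t$ with $s\notin E$. If the head does not enter $E$ from $W$, then*
$$o_t=\sum_{s\in A'}v_s+\Sigma_F, \tag{1}$$
*where $J_F$ is the unique largest of the chosen bases contained in $A'$. If $A'$ contains none of them, the last term is omitted.*

The polytope $Q$ has at most $6|W|^\alpha$ nonempty faces, where
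$$\alpha=1\ \text{ if } r\le3,\qquad \alpha=r\ \text{ if } r\ge4.$$
For $r\le3$ this follows from Euler's formula. For larger $r$, each proper face is determined by at most $r$ of its vertices.

**Theorem 5.** *Consider a hard decoder of size $b\ge128$. Let $R$ and $K$ be positive integers such that*
$$(Rb)^{8(1+\alpha+\dots+\alpha^{K-1})}<n,\tag{2}$$
*and put $\varepsilon=H(r+1)/K+5/\log_2b$. Then*
$$\Pr\big[|\hat y-\rho|\le R\big]\le\varepsilon,\qquad \Pr\big[\hat y\equiv\rho \pmod 2\big]\le\tfrac12+\varepsilon .$$

The proof divides the end of the input into $K$ epochs that grow towards the past. Each head at the last position enters at most $r+1$ of them, so some epoch is usually entered by no head. By Lemma 4, that epoch then affects the output only through the later keys and values and the face sums. Causality makes this summary independent of $x_n$, and the summary is too small to describe the epoch's contribution to the rank. The details are in Appendix A.2.

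**Corollary 6.**

1. *For every $H$, $r$ and $\delta>0$ there is $c>0$ such that, for all large $n$, every hard decoder with these parameters and size at most $n^c$ satisfies $|y-\rho|>n^c$ with probability at least $1-\delta$.*
2. *Suppose that $n$ is large and a hard decoder of size $b$ has $\hat y=\rho$ with probability at least $2/3$. If $r\le3$, then $H=\Omega(\log n/\log b)$. If $r\ge4$, then $Hr\log r=\Omega(\log(\log n/\log b))$.*

Part 1 rules out a fixed-size compilation of the order selector into causal hard dot-product attention. The following digit-by-digit construction shows that part 2 is tight for $r\in\{2,3\}$.

**Proposition 7.** *For every integer $b\ge\max\{5,2\log_2n\}$, a hard decoder of size $b$ with $r=2$ and $H=\lceil\log n/\log(b-3)\rceil$ computes $\rho$ on every input. Its heads can be placed in one layer.*

Thus, in these dimensions, depth saves at most a constant factor in the number of heads.

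### 3.3 Binary inputs

Let $n=2^\ell$, and let a binary string encode the $\ell$-bit numbers
$$x_1,w_1,\dots,x_{n-1},w_{n-1},x_n\in\{0,\dots,n-1\},$$
each with its least significant bit first. The last position must output
$$\tau=\sum_{s<n}w_s\mathbf 1[x_s\ge x_n].$$

**Theorem 8.** *One average-hard dot-product head followed by one average-hard head with score $\Psi$ determines $\tau$ on every input. In contrast, fix positive integers $H,r,d,C$ and $\delta>0$. For all large $\ell$ there is an input distribution on which every hard decoder with parameters $H,r,d$, and with key and value coordinates in $n^{-C}\mathbb Z\cap[-n^C,n^C]$, outputs $\tau$ with probability at most $\delta$.*

The new difficulty is that $x_n$ occupies $\ell$ positions, each with its own heads. We show that each further bit of $x_n$ halves the useful information gathered so far. It is then enough to apply Lemma 4 at a constant number of final positions.

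## 4 Softmax attention and its advantage over hard attention

The lower bound relies on exact ties between scores. A softmax head can instead give comparable weight to tokens from many epochs, at a different resolution in each.

**Theorem 9.** *For all large $n$ there is a causal softmax transformer with three layers, each having one dot-product head of dimension at most $6$ with scalar values, such that*
$$\Pr\big[|y-\rho|\le C_0\log^2n\big]\ge1-1/n,$$
*where $C_0$ is an absolute constant. It uses the token embedding $(x/n,x^2/n^2)$, positional encodings of constant dimension, and only linear maps between heads. All its weights and activations have magnitude $n^{O(1)}$.*

The construction splits the input into blocks whose lengths double towards the past. Two heads store in each block a smoothed distribution function of the preceding block. The third head reads all of these tables at once. The network has a polynomially bounded Lipschitz constant on the relevant range, so $O(\log n)$ bits of precision suffice.

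By Corollary 6, every hard decoder with fixed $H$ and $r$ and size $n^{o(1)}$ differs from this softmax transformer by $n^{\Omega(1)}$ on at least 99% of inputs.

## 5 Implications for the use of transformer models

### 5.1 Which selectors can be compiled? Equality versus order

RASP charges one head for an equality test and one head for an order test. With causal hard dot products, equality does cost one head of dimension two. Order costs an unbounded number of heads or dimensions, unless the size grows polynomially. Head counts taken from RASP programs should distinguish the two.

### 5.2 Can hard attention stand in for softmax? Constructions versus lower bounds

Hard-attention constructions transfer to softmax by lowering the temperature [21]. Lower bounds need not transfer, even for constant embedding dimension, logarithmic precision and independent inputs.

## 6 Conclusion and future work

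Causal hard dot-product attention of fixed size cannot compute ranks, although one additive head computes them exactly and three softmax heads approximate them closely. It remains to determine the optimal number of heads for $r\ge4$, to obtain a separation for languages over a fixed alphabet, and to decide whether a fixed bidirectional encoder can compute all ranks at once.

## A Proofs

We use the following form of Warren's theorem, stated in [9]. If $N\ge p$, then $N$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDN/p)^p$ sign vectors in $\{-,0,+\}^N$. In particular, the number is at most $(8eDN)^p$ for every $N\ge1$.

We also use three facts about a Poisson variable of mean $\lambda\ge1$:

- Each value has probability at most $\lambda^{-1/2}$.
- Each parity has probability at most $(1+e^{-2\lambda})/2$.
- If $\lambda$ is an integer, the value $\lambda$ has probability at least $1/(e\sqrt\lambda)$.

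### A.1 Proof of Lemma 4

Write $A=A_t$. If $A\cap W=\emptyset$, the hypothesis gives $A\cap E=\emptyset$. Then $A'=A$ contains no chosen basis, and (1) holds.

Otherwise the maximum score is attained in $W$, so $A'=A\setminus E$. Let $F$ be the face of $Q$ that maximizes $\langle q_t,\cdot\rangle$. Then $A\cap W=\{s\in W:k_s\in F\}$, and these keys span $\operatorname{aff}F$. By hypothesis, every key indexed by $A\cap E$ lies in $\operatorname{aff}F$. Conversely, the score equals its maximum on all of $\operatorname{aff}F$. Hence $A\cap E=\{s\in E:k_s\in\operatorname{aff}F\}$, which gives (1).

Finally, $J_{F'}\subseteq A'$ holds exactly when $F'\subseteq Q\cap\operatorname{aff}F=F$. Proper faces of $F$ have smaller dimension, so $J_F$ is the unique largest such basis. ∎

### A.2 Proof of Theorem 5

Set $m_0=1$ and $m_i=(Rb)^8m_{i-1}^\alpha$. By (2), $m_K<n$. Define
$$W_i=\{n-m_i,\dots,n-1\},\qquad E_i=W_i\setminus W_{i-1}.$$
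Call epoch $i$ *entered* if some head at position $n$ enters $E_i$ from $W_{i-1}$. On every input, at most $H(r+1)$ epochs are entered. We may therefore fix $i\in[K]$ with
$$\Pr[\text{epoch } i\text{ is entered}]\le H(r+1)/K.\tag{3}$$
Write $E=E_i$, $W=W_{i-1}$, $m=|W|$, $M=|E|$ and $B=100b^4m^\alpha$. Since $b\ge128$,
$$M\ge((Rb)^8-1)m^\alpha\ge50R^2b^2B.\tag{4}$$

Fix all tokens outside $E\cup\{n\}$. By causality, all keys and values at positions before $E$ are now constants.

**Claim 10.** *There is a family $\mathcal G$ of at most $2^B$ functions on $[n]$, depending only on the fixed tokens, with the following property. Each assignment to the tokens in $E$ determines some $G\in\mathcal G$ such that $\hat y=G(x_n)$ whenever epoch $i$ is not entered.*

**Proof.** We associate with the assignment a *summary* in two parts. The first part lists the bases $J_F$ for every head. The second is a vector $z$ containing all keys and values in $W$ and all face sums $\Sigma_F$. Neither part depends on $x_n$. After padding, $z$ has $p=8b^2m^\alpha$ coordinates. The number of possible lists is at most
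$$(m+1)^{6m^\alpha(r+1)H}\le2^{12b^3m^\alpha}.$$

Given a summary and $x\in[n]$, run the heads of position $n$ in order on the token $x$, using the right side of (1) for each head output. If several listed bases in $A'$ are largest, use the first. Let $G(x)$ be the rounded final output. This defines $G$ for every $z\in\mathbb R^p$. If the epoch is not entered, Lemma 4 and induction on $h$ show that the run on $x=x_n$ reproduces every true query and head output. Hence $G(x_n)=\hat y$.

It remains to count the functions $G$ for fixed lists. Under finite precision, each coordinate of a summary has at most $2n4^b+1\le2^{4b}$ possible values. This gives at most $2^{4bp}$ functions.

Under exact arithmetic, we refine a partition of $\mathbb R^p$ one head at a time. Suppose that within each part, the sets $A'$ of the first $h-1$ heads are constant for every $x$. By (1), the outputs of those heads are affine functions of $z$ on that part. Each difference $k_s^h-k_{s'}^h$ with $s,s'\notin E$ and $s,s'<n$ is also affine in $z$.

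The next set $A'$ is determined by the tests $\langle q_n^h,k_s^h-k_{s'}^h\rangle\ge0$. Over all $x,s,s'$, these tests depend on the signs of at most $n^32^b\le2^{4b}$ polynomials in $z$, each of degree at most $2^b$. Each part therefore splits into at most $(8e2^{5b})^p\le2^{6bp}$ parts.

One more refinement, by the tests $g\ge\theta$ for $\theta=\frac12,\dots,n-\frac12$, fixes $G$ on each part. This gives at most $2^{6bp(H+1)}\le2^{96b^4m^\alpha}$ functions. In both cases, multiplying by the number of lists gives at most $2^B$. ∎

**Claim 11.** *Let $N(x)=|\{s\in E:x_s\ge x\}|$, and let $\mathcal F$ be a fixed family of at most $2^B$ integer-valued functions on $[n]$. With the expectation over the tokens in $E$ and $x$ uniform in $[n]$,*
$$\mathbf E\max_{f\in\mathcal F}\Pr_x\big[|f(x)-N(x)|\le R\big]\le\frac5{\log_2b},$$
$$\mathbf E\max_{f\in\mathcal F}\Pr_x\big[f(x)\equiv N(x)\pmod2\big]\le\frac12+\frac5{\log_2b}.$$

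**Proof.** Suppose the number of tokens is Poisson with mean $M$. Then the counts in disjoint intervals are independent Poisson variables. The probability of any event in the original model is at most $e\sqrt M\le2^B$ times its probability in this Poisson model.

Put $L=\lfloor n/B\rfloor$. The progressions $X_u=\{u,u+L,\dots,u+(B-1)L\}$ for $u\in[L]$ are disjoint and omit fewer than $B$ elements of $[n]$. Let $a=\lceil4B/\log_2b\rceil$. Fix $u$, $f$, and a set $S\subseteq X_u$ of size $a+1$.

In the Poisson model, the $a$ differences of $N$ between consecutive points of $S$ are independent. By (4), each has mean at least $M/(2B)\ge25R^2b^2$. If $|f-N|\le R$ on $S$, each difference lies in a prescribed set of at most $4R+1\le5R$ integers. This has probability at most $b^{-a}\le2^{-4B}$.

Take a union bound over $f$ and $S$, and return to the original model. Except with probability $2^{-B}$, every $f$ is within $R$ of $N$ on at most $a$ points of $X_u$. Averaging over $u$ bounds the first expectation by
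$$\frac aB+2^{-B}+\frac Bn\le\frac4{\log_2b}+\frac3b\le\frac5{\log_2b}.$$

For parity, use progressions of length $B'=bB$ and spacing $\lfloor n/B'\rfloor$. Each difference now has mean at least $25b$. In the Poisson model, reveal $N$ along a progression from right to left. After the first point, each parity agrees with that of a fixed $f$ with conditional probability at most $\frac12+\frac1b$.

By stochastic domination and Hoeffding's inequality, the number of these agreements exceeds $(\frac12+\frac1b+\frac2{\sqrt b})B'$ with probability at most $e^{-8B}$. After a union bound over $f$ and the return to the original model, this becomes at most $2^{-B}$. The second expectation is thus at most
$$\frac12+\frac1b+\frac2{\sqrt b}+\frac1{B'}+2^{-B}+\frac{B'}n\le\frac12+\frac5{\log_2b}.\qquad∎$$

To finish, write $\rho=N(x_n)+N_0(x_n)$, where $N_0$ counts the fixed tokens. Apply Claim 11 to $\mathcal F=\{G-N_0:G\in\mathcal G\}$, using that $x_n$ is independent of the tokens in $E$. This bounds both success probabilities of $G(x_n)$. Average over the fixed tokens. By Claim 10, replacing $G(x_n)$ with $\hat y$ adds at most the probability in (3). ∎

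### A.3 Proof of Corollary 6

Write $S_K=1+\alpha+\dots+\alpha^{K-1}$. For part 1, take $K=\lceil2H(r+1)/\delta\rceil$, $c=1/(17S_K)$ and $R=b=\lceil n^c\rceil$. A decoder of smaller size also has size $b$. For large $n$, condition (2) holds and $\varepsilon\le\delta$. Since $|y-\rho|\le R$ implies $|\hat y-\rho|\le R$, Theorem 5 gives the claim.

For part 2, take $R=1$ and $K=4H(r+1)$. Since $b\ge\log_2n$, we have $\varepsilon<2/3$ for large $n$. Hence (2) must fail, which means $S_K\ge\log n/(8\log b)$. If $r\le3$, then $S_K=K\le16H$. If $r\ge4$, then $S_K\le r^K$. ∎

### A.4 Proof of Proposition 7

Write $x_s-1$ with $H$ digits in base $b-3$. For head $h$, let $P_s$ be the integer formed by its $h-1$ leading digits. Use the query $(2P_n,-1)$ and the key $(P_s,P_s^2)$, so that the score is $P_n^2-(P_n-P_s)^2$. The value consists of $(1,P_s,P_s^2)$ and the one-hot encoding of digit $h$. The start symbol has zero key and zero value.

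The head output determines the sum of $(P_s-P_n)^2$ over the attended tokens other than the start symbol. If this sum is positive, no earlier token has prefix $P_n$. Otherwise the output contains the histogram of digit $h$ over exactly the earlier tokens with that prefix.

In both cases we obtain the number of earlier tokens that first differ from $x_n$ at digit $h$ and are larger there. The last head also gives the number equal to $x_n$. These numbers sum to $\rho$. ∎

### A.5 Proof of Theorem 8

Call each pair $(x_s,w_s)$, and the final number $x_n$, a *record*.

**Construction.** Let $I(t)$ be the record index of position $t$, with $I(0)=0$. The score $2I(t)I(s)-I(s)^2$ selects the current record. Using bits weighted by their place values, the last position of each record recovers its numbers.

For the second head, the last position of record $s<n$ has key $x_s$ and value $(w_s,0)$. The start symbol has key $n$ and value $(0,1)$. All other positions have zero key and value. With query $x_n$ and score $\Psi$, the ratio of the two output coordinates is $\tau$.

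**The distribution.** Put $\eta=\delta/3$. The keys and values of one position can be written with $\beta\ell$ bits, where $\beta=H(r+d)(2C+1)$. Choose constants $j$ and $K$ such that $2\beta/2^j\le\eta$ and $jH(r+1)/K\le\eta$.

Let $W_0$ be the positions of record $n-1$. Let $E_i$ be the positions of the $2^{e_i}$ records preceding $W_{i-1}$, where $2^{e_i}$ is the least power of two that is at least $\ell^3|W_{i-1}|^\alpha$. Set $W_i=W_{i-1}\cup E_i$. All these sets have size $\ell^{O(1)}$. For large $\ell$ they fit in the input, and $j\le e_i\le\ell$.

In $E_i$, fix the numbers $x_s$ to be $(a+1)2^{\ell-e_i}-1$ for $0\le a<2^{e_i}$. Draw the weights in all epochs, and $x_n$, independently and uniformly. Set the other records to zero.

**Reduction to a table lookup.** Call epoch $i$ entered if a head at one of the last $j$ positions enters $E_i$ from $W_{i-1}$. At most $jH(r+1)$ epochs are entered on any input, so some epoch $i$ is entered with probability at most $\eta$. Fix this epoch, write $e=e_i$, and condition on the weights outside it.

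Modulo $n$, the contribution of the epoch to $\tau$ is $T[a]$. Here $a$ consists of the $e$ most significant bits of $x_n$, and $T$ is the table of suffix sums of the epoch's weights. Taking suffix sums is a bijection modulo $n$, so $T$ is uniform in $\mathbb Z_n^{2^e}$.

Let $Z$ be the summary from Claim 10 for $E_i$ and $W_{i-1}$. It is a function of $T$ and has $O(\ell|W_{i-1}|^\alpha)$ bits. Let $u_1,\dots,u_\ell$ be the bits of $x_n$ in input order, and let $M_t$ be the keys and values at the position of $u_t$. Define
$$V_t=(Z,\ u_1,\dots,u_t,\ M_1,\dots,M_{\min\{t,\ell-j\}}).$$
From $V_\ell$ we can run the last $j$ positions using (1). If the epoch is not entered and the decoder is correct, this recovers $T[a]$.

**Entropy bound.** Let $U_t$ be the set of table indices consistent with $u_1,\dots,u_t$. With $\operatorname{Ent}$ denoting Shannon entropy in bits, put
$$\Delta_t=\ell|U_t|-\operatorname{Ent}(T|_{U_t}\mid V_t).$$
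At $t=\ell-e$ all indices are still consistent. Hence, for large $\ell$,
$$\Delta_{\ell-e}\le O(\ell|W_{i-1}|^\alpha)+\beta\ell^2\le2^e.$$

For $t\ge\ell-e$, the bit $u_{t+1}$ is independent of $(T,V_t)$ by causality, and it selects one of two halves of $U_t$. By subadditivity, the conditional entropies of the two halves sum to at least that of the whole. Conditioning on $M_{t+1}$ removes at most $\beta\ell$ bits. Therefore
$$\Delta_{t+1}\le\tfrac12\Delta_t+\beta\ell\,\mathbf 1[t+1\le\ell-j].$$
It follows that $\Delta_\ell\le1+2\beta\ell/2^j\le1+\eta\ell$.

By Fano's inequality, any guess of $T[a]$ from $V_\ell$ succeeds with probability at most $(\Delta_\ell+1)/\ell\le\eta+2/\ell$. Averaging over the conditioned weights, the decoder succeeds with probability at most $2\eta+2/\ell\le\delta$. ∎

### A.6 Proof of Theorem 9

Put $\xi_s=x_s/n$, $\sigma^2=\ln n$, $\omega=2\ln n$, and
$$\varphi(u)=\frac{e^{-u^2/\sigma^2}}{\sigma\sqrt\pi}.$$
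Poisson summation and the Gaussian tail bound give, uniformly in $u$,
$$\sum_{a\in\mathbb Z}\varphi(u-a)=\sum_{k\in\mathbb Z}e^{-\pi^2\sigma^2k^2}\cos(2\pi ku)=1+O(n^{-4}),\qquad\sum_{|a-u|>\omega}\varphi(u-a)=O(n^{-4}).\tag{5}$$

**Blocks.** Let $j(s)=\lfloor\log_2(n-s)\rfloor$ for $1\le s<n$, and let $j(n)=-1$. Write $\mathcal B_j=\{s:j(s)=j\}$ and $J=j(1)$. Let $j_0$ be the least integer with $2^{j_0-2}\ge\omega+1$.

For $j_0\le j<J$, label the $2^j$ positions of $\mathcal B_j$, from left to right, by the decreasing integers $3\cdot2^{j-2},\dots,-2^{j-2}+1$. Put $\mu_j=2^{j-1}$. These labels include every integer within distance $\omega$ of $[0,\mu_j]$.

**Removing the normalization.** In every head, give the start symbol score $3\ln n$ and value $0$, using one dedicated key coordinate. All other scores $a_{ts}$ will be nonpositive, and all values nonnegative. Then $n^3$ times the head output equals $\sum_{1\le s\le t}e^{a_{ts}}v_s$, up to a factor in $[1-n^{-2},1]$. We describe the heads in this rescaled form.

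**The heads.** Let $\Lambda=6\ln n$.

1. A position in $\mathcal B_j$ with label $a$ uses the scores
$$-(\mu_j\xi_s-a)^2/\sigma^2-\Lambda(j(s)-j-1)^2$$
and the constant value $1/(\sigma\sqrt\pi)$. Unlabelled positions use score $0$. The key is $(1,\xi_s,\xi_s^2,j(s),j(s)^2)$, and the query depends only on the position.
2. Position $t$ uses the scores $-\Lambda(j(s)-j(t))^2$. The values are the outputs of head 1.
3. Position $n$ gives score $-(\mu_j\xi_n-a)^2/\sigma^2$ to the position in $\mathcal B_j$ with label $a$, and score $-\Lambda$ to unlabelled positions. The query is $(1,\xi_n,\xi_n^2)$, and the keys depend only on the position. The values are the outputs of head 2 divided by $\sigma\sqrt\pi$. The result is $y$.

The outputs of heads 1 and 2 are at most $n$ and $n^2$, respectively. Terms carrying a factor of at most $e^{-\Lambda}$ therefore contribute $O(n^{-3})$ to $y$ in total. Consequently,
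$$y=(1+O(n^{-2}))\sum_{j=j_0}^{J-1}\sum_{s\in\mathcal B_{j+1}}\kappa_j(s)+O(n^{-3}),$$
where
$$\kappa_j(s)=\sum_{a'\ge a}\varphi(\mu_j\xi_s-a')\,\varphi(\mu_j\xi_n-a)$$
and $a,a'$ range over the labels of $\mathcal B_j$.

**The error.** By (5), we always have $0\le\kappa_j(s)\le1+O(n^{-4})$. Call $s\in\mathcal B_{j+1}$ *close* if $\mu_j|\xi_s-\xi_n|\le2\omega$. If $s$ is not close, the intervals of radius $\omega$ around $\mu_j\xi_s$ and $\mu_j\xi_n$ are disjoint. Then (5) gives
$$\kappa_j(s)=\mathbf 1[x_s\ge x_n]+O(n^{-4}).$$
The omitted blocks $\mathcal B_0,\dots,\mathcal B_{j_0}$ contain $O(\log n)$ positions. Hence $|y-\rho|$ is at most the number of close positions plus $O(\log n)$.

Given $x_n$, positions are close independently of each other. Their expected number is at most
$$\sum_{j=j_0}^{J-1}|\mathcal B_{j+1}|\Big(\frac{4\omega}{\mu_j}+\frac1n\Big)\le16\omega J+1=O(\log^2n).$$
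By the Chernoff bound, the number exceeds $2(16\omega J+1)$ with probability at most $e^{-(16\omega J+1)/3}\le1/n$. ∎
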